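# Safe Reinforcement Learning without Convexity: Minimax Budget-Averaged Regret via Budget-Oblivious Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the policy of every episode must keep a risk measure within a budget. Existing $\sqrt K$ regret bounds for constrained Markov decision processes rest on convexity of the constraint and of the policy class. We remove both requirements. We first show that any constraint that is not quasi-convex in the trajectory law, such as conditional value at risk (CVaR) or variance, forces linear regret at some budgets. Our main result is that such budgets are rare. For every Lipschitz risk measure and every policy class, our algorithm is safe at every budget. Its regret against the best safely reachable policy, averaged over budgets, is
$$\widetilde{\mathcal O}\Big(\min\big\{K,\ (S^2AH)^{1/3}K^{2/3},\ S^{3/2}AH\sqrt K\big\}\Big).$$
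Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes, and returns lie in $[0,1]$. We prove a matching lower bound for all $K$. When mixtures are allowed and the baseline has a positive margin, the benchmark can be taken to be the global constrained optimum. The upper bound extends to finite model classes of bounded eluder dimension.

## 1 Introduction

Safe reinforcement learning (RL) asks an agent to approach the best feasible policy without ever running an infeasible one. For tabular constrained Markov decision processes (CMDPs), Liu et al. (2021) obtained $\sqrt K$ regret with zero violation, given a strictly safe baseline policy. Bura et al. (2022) and Yu et al. (2024) improved the bound with the algorithms DOPE and DOPE+.

These results share one step. The optimal occupancy measure is moved slightly toward that of the baseline, which creates a safety margin at a proportional loss of reward. The step works because the constraint is an expectation and the attainable occupancy measures form a convex set.

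Many applications have neither property. When a single bad outcome matters, the constraint is placed on a tail risk such as CVaR (Chow et al., 2018), and a mixture of two CVaR-feasible policies can be infeasible. The agent may also be confined to deterministic or parametric controllers. It then cannot try an unverified policy with small probability.

Without convexity, the safe exploration literature competes with policies that can be reached with a fixed margin (Sui et al., 2015; Turchetta et al., 2016). Resolving a margin $\epsilon$ takes order $\epsilon^{-2}$ episodes. This approach gives regret of order $K^{2/3}$, even if the margin costs only $\epsilon$ in reward. We therefore ask:

> *Can an agent obtain $\sqrt K$ regret with zero violation for an arbitrary risk measure and an arbitrary policy class, and what is the best possible rate?*

**Our Contributions.** The answer is negative at the worst budget and positive at most budgets. Table 1 summarizes the results.

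- At a fixed budget, the rate of DOPE+ extends to every convex Lipschitz risk measure. Every risk measure that is not quasi-convex has an instance with linear regret, even with all policies available and a strictly safe baseline (Proposition 4).
- Our algorithm, BOSE, handles any Lipschitz risk measure and any policy class. It is safe at every budget and need not know the margin of the baseline (Theorem 9). On every MDP, its regret averaged over budgets is $\widetilde{\mathcal O}(R_K)$ (Theorem 10), where
$$R_K:=\min\{K,\ (S^2AH)^{1/3}K^{2/3},\ S^{3/2}AH\sqrt K\}.$$
To our knowledge, this is the first $\sqrt K$ guarantee with zero violation for CVaR constraints or for arbitrary policy classes.
- Every safe algorithm has budget-averaged regret $\Omega(R_K)$ for some policy class, even under an expected-cost constraint (Theorem 16). The minimax rate thus changes from $K^{2/3}$ to $\sqrt K$ at $K\asymp S^5A^4H^4$.

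**Table 1.** Regret under zero violation, without logarithmic and lower-order terms. Returns and risks lie in $[0,1]$, and $\gamma$ is the margin of the baseline. The last two rows treat the parameter $\kappa$ of Definition 1 as a constant.

| Result | Constraint | Policy class | Budget | Regret |
|---|---|---|---|---|
| Liu et al. (2021) | expected cost | all Markov | each | $\gamma^{-1}HS^{3/2}\sqrt{AK}$ |
| DOPE | expected cost | all Markov | each | $\gamma^{-1}HS\sqrt{AK}$ |
| DOPE+ | expected cost | all Markov | each | $\gamma^{-1}S\sqrt{AHK}$ |
| Proposition 4(a) | convex | closed under mixing | each | $\gamma^{-1}S\sqrt{AHK}$ |
| Proposition 4(b) | not quasi-convex | all | worst | $\Omega(K)$ |
| **BOSE** | **any** | **any** | averaged | $R_K$ |
| **Theorem 16** | expected cost | worst | averaged | $\Omega(R_K)$ |

The main idea is to explore in an order that does not depend on the budget. The agent raises a working budget from zero and stops at the true one. If its confidence set changes only $D$ times along this sweep, then only $D$ budget levels are critical. Away from these levels, the policies just beyond the budget turn out to be accurately known, although none of them has been played. This fact replaces convexity. We apply it on a tree of value intervals, so that accurate estimates are collected only with nearly optimal policies.

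Our results are statistical, and we make no claim about running time. Appendix A discusses related work and the origin of the tools we use.

## 2 Problem Setting

An episodic MDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution, and an unknown kernel $P(\cdot\mid s,a,h)$. We call $x=(s,a,h)$ a *row* and write $N=SAH$. The agent knows a class $\mathcal M$ of kernels that contains $P$. In the *tabular case*, $\mathcal M$ consists of all kernels.

A policy may be randomized and history dependent. Under a policy $\pi$ and a kernel $Q$, the trajectory $\tau=(s_1,a_1,\dots,s_{H+1})$ has law $\mathbb P^\pi_Q(\tau)=\pi(\tau)Q(\tau)$. Here $\pi(\tau)$ collects the action probabilities and $Q(\tau)$ collects the state probabilities. The mixture $(1-\alpha)\pi+\alpha\pi'$ is the policy with weights $(1-\alpha)\pi(\tau)+\alpha\pi'(\tau)$. We use the Hellinger distance $d_\pi$, given by
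$$d_\pi(Q,Q')^2=\sum_\tau \pi(\tau)\big(\sqrt{Q(\tau)}-\sqrt{Q'(\tau)}\big)^2 .$$
It is at least the total variation (TV) distance between the two trajectory laws.

The agent is given a policy class $\Pi$, a baseline $\pi_b\in\Pi$, a return $F(\tau)\in[0,1]$, and a risk measure $\rho$. The risk measure is any map from trajectory laws to $[0,1]$ that is 1-Lipschitz in TV. Write $V_Q(\pi)=\mathbb E^\pi_Q F$ and $\rho_Q(\pi)=\rho(\mathbb P_Q^\pi)$. Then
$$|V_Q(\pi)-V_{Q'}(\pi)|\le d_\pi(Q,Q'),\qquad |\rho_Q(\pi)-\rho_{Q'}(\pi)|\le d_\pi(Q,Q').\tag{1}$$

For a total cost $X(\tau)\in[0,1]$, examples of $\rho$ are the mean, the variance, the probability of any event, and
$$\alpha\,\mathrm{CVaR}_\alpha(X)=\int_0^1\min\{\alpha,\mathbb P(X>u)\}\,du .$$
A maximum of risk measures is again a risk measure. Noisy rewards and costs with finitely many values can be recorded in the next state.

The agent receives a budget $c$ with $c_b\le c\le1$, where $c_b=\rho_P(\pi_b)$ is unknown. It then plays $\pi_1,\dots,\pi_K\in\Pi$. An algorithm is *$\delta$-safe* if, for every $P\in\mathcal M$ and every such $c$, with probability at least $1-\delta$ we have $\rho_P(\pi_k)\le c$ for all $k$.

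Some feasible policies cannot be learned safely. In a bandit with deterministic policies, for example, the agent can never leave the baseline. We therefore use the following benchmark, with a fixed parameter $\kappa\ge1$.

**Definition 1.** A set $\mathcal C\subseteq\Pi$ is *$c$-closed* if it contains $\pi_b$ and every $\pi'\in\Pi$ that satisfies
$$\rho_Q(\pi')\le c+\sqrt\kappa\,\sup_{\pi\in\mathcal C}d_\pi(P,Q)\qquad\text{for all }Q\in\mathcal M.\tag{2}$$
The *reachable set* $\Pi(c)$ is the intersection of all $c$-closed sets, and $V^*(c)=\sup_{\pi\in\Pi(c)}V_P(\pi)$.

The set $\Pi(c)$ is itself $c$-closed and grows with $c$. Hence $V^*:\mathbb R\to[0,1]$ is nondecreasing. Taking $Q=P$ in (2) shows that each member of $\Pi(c)$ other than $\pi_b$ has risk at most $c$.

**Lemma 2.**

(a) Let $(\pi_u)_{u\in[0,1]}$ be a path in $\Pi$ from $\pi_0=\pi_b$, with $u\mapsto\mathbb P_P^{\pi_u}$ continuous and $\rho_P(\pi_u)<c$ for all $u$. Then the path lies in $\Pi(c)$.

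(b) Suppose that $c\ge c_b+\gamma$, that $\kappa\ge1/\gamma$, and that $\Pi$ is closed under mixing with $\pi_b$. Then $\Pi(c)$ contains every feasible policy of $\Pi$.

**Remark 3.** The benchmark excludes only policies that are hard to certify. If $\pi'\notin\Pi(c)$, then (2) fails with $\mathcal C=\Pi(c)$ for some $Q$. Under this $Q$, the policy $\pi'$ is unsafe, while $d_\pi(P,Q)^2<1/\kappa$ for every reachable $\pi$. Reachable policies therefore need order $\kappa$ episodes to tell $Q$ from $P$.

We measure performance by
$$\mathrm{Regret}(c)=\sum_{k=1}^K\big(V^*(c)-V_P(\pi_k)\big)_+,\qquad \overline{\mathrm{Regret}}=\int_{c_b}^1\mathbb E[\mathrm{Regret}(c)]\,dc .$$
Only the budget is averaged. The MDP is arbitrary, and safety is required at every budget. The next result explains why we average.

**Proposition 4.** Consider the tabular case, with regret measured against the best feasible policy in $\Pi$.

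(a) Suppose that $\rho$ is convex, that $\Pi$ is closed under mixing with $\pi_b$, and that $c\ge c_b+\gamma$ for a known $\gamma>0$. Then there is a $\delta$-safe algorithm whose regret is $\widetilde{\mathcal O}(\gamma^{-1}S\sqrt{AHK})$ with probability at least $1-\delta$.

(b) Let $H=1$ and $A=2$, and let $\Pi$ contain all policies. Let $\rho$ be any risk measure of the law of $s_2$ that is not quasi-convex. Then there are a return, a baseline, a kernel and a budget $c>c_b$, none depending on $K$, for which every $\frac12$-safe algorithm has expected regret $\Omega(K)$.

Part (b) applies to variance, since a mixture of two distinct constants has positive variance. It also applies to $\mathrm{CVaR}_\alpha$ for $\alpha\le1/2$. Indeed, the constant $1/2$ and a Bernoulli$(\alpha/2)$ cost both have CVaR $1/2$, while their even mixture has CVaR $5/8$.

## 3 Model Estimators

### 3.1 Confidence Sets and Widths

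For a set $\mathcal Q\subseteq\mathcal M$, define the width of a policy, its pessimistic value, and the policies certified at level $t$:
$$w(\pi,\mathcal Q)=\sup_{Q,Q'\in\mathcal Q}d_\pi(Q,Q'),\qquad \underline V(\pi,\mathcal Q)=\inf_{Q\in\mathcal Q}V_Q(\pi),$$
$$\mathrm{Safe}(t,\mathcal Q)=\{\pi_b\}\cup\Big\{\pi\in\Pi:\ \sup_{Q\in\mathcal Q}\rho_Q(\pi)\le t\Big\}.$$

**Lemma 5.** Suppose that $P\in\mathcal Q$.

(a) If $\pi\in\Pi(t)$ and $w(\pi,\mathcal Q)\le\mu$, then $\pi\in\mathrm{Safe}(t+\mu,\mathcal Q)$ and $\underline V(\pi,\mathcal Q)\ge V_P(\pi)-\mu$.

(b) If every policy in $\mathrm{Safe}(t,\mathcal Q)$ has width at most $\mu/\sqrt\kappa$, then $\Pi(t-\mu)\subseteq\mathrm{Safe}(t,\mathcal Q)$.

*Proof.* Part (a) follows from (1). For (b), let $\pi'$ satisfy (2) with $c=t-\mu$ and $\mathcal C=\mathrm{Safe}(t,\mathcal Q)$. For $Q\in\mathcal Q$, the right side of (2) is at most $t$, so $\pi'\in\mathcal C$. Thus $\mathcal C$ is $(t-\mu)$-closed. ∎

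In the tabular case, put $L=\ln(8NK^2/\delta)$. Let $n_k(x)$ count the visits to row $x$ before episode $k$. Let $\bar P_n(\cdot\mid x)$ be the empirical law of the first $n$ transitions from $x$. The confidence set $\mathcal Q_k$ consists of the kernels $Q$ with
$$\sum_{s'}\Big(\sqrt{Q(s'\mid x)}-\sqrt{\bar P_n(s'\mid x)}\Big)^2\le\frac{2SL}{n}\tag{3}$$
for all rows $x$ and all $n\in\{1,2,4,\dots\}$ with $n\le n_k(x)$. These sets decrease in $k$.

**Theorem 6.** For any adaptive sequence of at most $K$ policies, with probability at least $1-\delta/(2K)$, every $\mathcal Q_k$ contains $P$ and
$$\sum_k w(\pi_k,\mathcal Q_k)^2\le2560\,NSL^2 .$$

### 3.2 Estimators with Few Updates

An *estimator with accuracy $\mu$* holds a set $\mathcal Q$, initially $\mathcal M$. When it is *queried* with a policy, it plays that policy for one or more episodes and then replaces $\mathcal Q$ by a subset. A policy $\pi$ is *resolved* if at least one query has been made and $w(\pi,\mathcal Q)\le\mu$. Otherwise it is *unresolved*.

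**Definition 7.** The problem has *complexity $(D,W)$*, with $D\ge2$ and $W\ge1$, if the following holds for each $\mu\in(0,1]$ with $W/\mu^2<K$. There is an estimator with accuracy $\mu$ such that, under any adaptive rule that queries only unresolved policies, with probability at least $1-\delta/(2K)$:

1. $P\in\mathcal Q$ at all times;
2. at most $D$ queries are made;
3. at most $W/\mu^2$ episodes are played.

For a finite class $\mathcal M$, we use the following eluder dimension $d_{\rm E}$. It is the largest length of a sequence $(\pi_i,Q_i)$ in $\Pi\times\mathcal M$ such that, for some $P'\in\mathcal M$ and some $\nu\ge K^{-1/2}$,
$$\sum_{l<i}d_{\pi_l}(P',Q_i)^2\le\nu^2<d_{\pi_i}(P',Q_i)^2\qquad\text{for all } i.$$

**Lemma 8.** The tabular case has complexity $D=NL$ and $W=2561\,NSL^2$. A finite class has complexity $D=d_{\rm E}+2$ and $W=13D\ln(4K|\mathcal M|/\delta)$.

The algorithm and its analysis use the model class only through Definition 7 and Lemma 5.

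## 4 Algorithm

Given a complexity $(D,W)$, set
$$\epsilon=\min\big\{(\kappa W/K)^{1/3},\ (\kappa DW/K)^{1/2}\big\}.$$
If $\epsilon\ge1$, the agent plays $\pi_b$ throughout, and all our claims are trivial. So assume $\epsilon<1$. A *level* is a nonnegative multiple of $\epsilon$, and $\bar c$ is the largest level not exceeding $c$. Let $J^*$ be the largest integer $J\ge0$ with $D\epsilon4^J\le1$, or $0$ if there is none.

The algorithm makes *attempts* $J=J^*,J^*-1,\dots,0$ until one succeeds. Later attempts cost more but fail at fewer budgets. Attempt $0$ never fails.

**Nodes.** Attempt $J$ has a node $z=(j,i)$ for each depth $0\le j\le J$ and each index $0\le i<4^j$. Its parent is $(j-1,\lfloor i/4\rfloor)$, and the root $(0,0)$ is its own parent. Put
$$I_z=[i4^{-j},(i+1)4^{-j}],\qquad \mu_j=2^{J-j}\epsilon,\qquad \theta_z=i4^{-j}-2\mu_j .$$
Each node of each attempt has its own estimator, which uses only its own episodes. Its accuracy is $\mu_0/\sqrt\kappa$ at the root and $\mu_j$ at depth $j\ge1$. The choices of $\epsilon$ and $J^*$ give
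$$\kappa W/\epsilon^2<K,\qquad 4^{J^*}\le1/\epsilon\le\sqrt K,\qquad 2\mu_j\le4^{-j}\quad(1\le j\le J).\tag{4}$$
In particular, Definition 7 supplies all these estimators.

**Sweeps.** The *candidates* of node $z$ at level $t$, given a set $\mathcal Q$, are
$$\mathrm{Cand}_z(t,\mathcal Q)=\{\pi\in\mathrm{Safe}(t,\mathcal Q):\ \underline V(\pi,\mathcal Q)\ge\theta_z\}.$$
At the root $\theta_z<0$, so every certified policy is a candidate.

The *sweep* of $z$ visits the levels $t=0,\epsilon,2\epsilon,\dots$ in order. At level $t$, it queries unresolved candidates until none remains, and then stores its current set as $\mathcal Q^z_t$. The root computes its candidates from its own current set. Any other node computes them from $\mathcal Q^y_t$, the set that its parent $y$ stored *at the same level*. Choices among candidates follow a fixed rule. Thus the budget determines only where a sweep stops.

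**Tests.** Suppose that $z$ has depth $j$ and parent $y$, and has been swept through level $\bar c$. It *passes* if its estimator has resolved every policy in $\mathrm{Cand}_z(\bar c+2\mu_j,\mathcal Q^y_{\bar c})$. The test looks slightly beyond the budget, but it plays no episode.

**Algorithm 1: Budget-Oblivious Safe Exploration (BOSE).** Stop as soon as $K$ episodes have been played. For $J=J^*,\dots,0$, do the following.

1. Set $v=-1$.
2. For $j=0,\dots,J$:
   - Take the nodes $z$ of depth $j$ with $\max I_z>v$, in decreasing order of index. Sweep each through level $\bar c$. If $J\ge1$, test each node right after its sweep, and abandon the attempt if it fails.
   - Then set $v$ to the supremum of $\underline V(\pi,\mathcal Q^z_{\bar c})$ over the nodes $z$ swept in this attempt and over $\pi\in\mathrm{Safe}(\bar c,\mathcal Q^z_{\bar c})$.
3. Choose a policy that attains this supremum up to $\epsilon$, and play it in all remaining episodes.

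The value $v$ never decreases within an attempt. Hence the parent of a swept node has always been swept.

## 5 Regret Analysis of BOSE

**Theorem 9.** BOSE is $\delta$-safe.

**Theorem 10.** For every policy class, every risk measure and every $P\in\mathcal M$, BOSE satisfies
$$\overline{\mathrm{Regret}}\le36(1+\ln K)^2\min\big\{K,\ (\kappa W)^{1/3}K^{2/3},\ \sqrt{\kappa DWK}\big\}+\delta K .$$

**Corollary 11.** Let $\delta\le1/K$.

(a) In the tabular case, $\overline{\mathrm{Regret}}=\widetilde{\mathcal O}(\sqrt\kappa\,R_K)$. For a finite class, $\overline{\mathrm{Regret}}=\widetilde{\mathcal O}\big((d_{\rm E}+1)\sqrt{\kappa K\ln(2|\mathcal M|)}\big)$.

(b) Fix an instance and $\eta>0$. Outside a set of budgets of measure $\eta$, the expected regret is at most $1/\eta$ times the bound in (a).

(c) Fix a tabular instance and take $\delta=1/K$. For almost every budget $c$, we have $\mathbb E[\mathrm{Regret}(c)]=\widetilde{\mathcal O}(\sqrt K)$ along $K=2,4,8,\dots$

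Part (a) follows from Lemma 8, and (b) is Markov's inequality. For (c), apply (b) with $K=2^j$ and $\eta=j^{-2}$, and use the Borel–Cantelli lemma.

By Lemma 2(a), $\kappa=1$ suffices to compete with every policy joined to the baseline by a strictly feasible path. By Lemma 2(b), if mixtures are allowed, $\kappa=1/\gamma$ suffices to compete with the global optimum at all budgets $c\ge c_b+\gamma$. This covers CVaR-constrained RL over all policies.

### 5.1 Constraint Violation Analysis

We place the runs for all budgets on one probability space. Give each node its own independent sequence of random seeds, one for each episode it plays. Define the *full sweep* of a node by continuing through all levels up to $3$, without regard to the budget or the episode limit. Full sweeps are used only in the analysis. At any budget, every sweep that BOSE executes is a prefix of the corresponding full sweep.

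Let the *good event* $\mathcal E$ be that the three conclusions of Definition 7 hold for all full sweeps. By (4), all attempts together have at most $2\cdot4^{J^*}\le2K$ nodes. Reveal the full sweeps one at a time, with parents before children. Each queries only unresolved policies. Given success of the earlier ones, it therefore fails with probability at most $\delta/(2K)$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, every executed policy lies in some $\mathrm{Safe}(t,\mathcal Q)$ with $t\le c$ and $P\in\mathcal Q$. This proves Theorem 9.

### 5.2 Regret Decomposition

Write $V^-=V^*(\bar c-\epsilon)$. Then
$$\mathrm{Regret}(c)\le\underbrace{K\big(V^*(c)-V^-\big)}_{\rm(I)}+\underbrace{\sum_{k\text{ in Step 3}}\big(V^--V_P(\pi_k)\big)_+}_{\rm(II)}+\underbrace{\sum_{k\text{ in Step 2}}\big(V^--V_P(\pi_k)\big)_+}_{\rm(III)} .$$

Term (I) is the price of a slightly smaller budget. Since $V^-\ge V^*(c-2\epsilon)$ and $V^*$ is nondecreasing with values in $[0,1]$, its integral over $c$ is at most $2K\epsilon$.

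Term (II) is controlled by the quality of the final policy.

**Lemma 12.** On $\mathcal E$, the policy chosen in Step 3 has value at least $V^--2\epsilon$.

For term (III), we bound the cost of an attempt and the measure of the budgets at which it is made.

**Lemma 13.** On $\mathcal E$, at every budget, attempt $J$ contributes at most $(\kappa+8J)W/(4^J\epsilon^2)$ to term (III).

**Lemma 14.** On $\mathcal E$, the budgets at which attempt $J$ is started have measure at most $32D\epsilon4^J$.

The factors $4^J$ in these two lemmas cancel. This cancellation gives the $\sqrt K$ rate.

*Proof of Theorem 10.* Work on $\mathcal E$. Terms (I) and (II) together integrate to at most $4K\epsilon$.

Suppose first that $\epsilon=(\kappa W/K)^{1/3}$. By Lemma 13, at every budget,
$${\rm(III)}\le\frac W{\epsilon^2}\sum_{J\ge0}(\kappa+8J)4^{-J}\le\frac{5\kappa W}{\epsilon^2}=5K\epsilon .$$

Suppose instead that $\epsilon=(\kappa DW/K)^{1/2}$. By Lemmas 13 and 14,
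$$\int_{c_b}^1{\rm(III)}\,dc\le\frac{32DW}{\epsilon}\sum_{J=0}^{J^*}(\kappa+8J)\le32(1+J^*)(1+4J^*)K\epsilon .$$
By (4), $J^*\le0.37\ln K$, so $(1+J^*)(1+4J^*)\le(1+\ln K)^2$.

In both cases the integrated regret is at most $36(1+\ln K)^2K\epsilon$. Outside $\mathcal E$ it is at most $K$. Taking expectations completes the proof. ∎

**Remark 15.** Attempt $0$ alone is safe exploration followed by commitment, and it gives the $K^{2/3}$ term. The tree and the budget-oblivious order are what yield the $\sqrt K$ term.

## 6 Lower Bound

**Theorem 16.** There is a universal constant $a>0$ with the following property. Let $S\ge35$, $A\ge3$, $H\ge4\log_2S$, $K\ge1$ and $\kappa\ge1$. Then there are per-step rewards and costs in $[0,1]$, a policy class, and a baseline with $c_b=0$, such that every $\frac14$-safe algorithm has
$$\overline{\mathrm{Regret}}\ge a\,R_K$$
on some tabular kernel. Here $F$ is the total reward divided by $H$, and $\rho$ is the expected total cost divided by $H$. The bound also holds if the benchmark is restricted to the policies of Lemma 2(a).

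The construction has up to order $SAH$ rows that may hide a reward. Each is guarded by a gate that becomes feasible at its own budget level. When the budget is within order $\mu$ of that level, opening the gate safely takes order $S^2AH/\mu^2$ episodes. The agent must pay this price at many gates or risk missing the reward. Appendix E gives the proof.

## 7 Conclusion

Without convexity, zero violation can force linear regret at particular budgets. We showed that on every instance most budgets allow $\sqrt K$ regret, and we determined the minimax budget-averaged regret up to logarithmic factors for constant $\kappa$.

Three questions remain. Our lower bound uses a restricted class of history-dependent policies, so the polynomial factor may be smaller for CVaR over all policies. We have not determined the optimal dependence on $\kappa$. Finally, BOSE searches a non-convex set for unresolved policies, and it would be useful to know when this can be done efficiently.

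## Appendix A. Related Work

**Expected-Cost Constraints.** Efroni et al. (2020) bounded regret and violation in CMDPs. Zero violation was obtained by Liu et al. (2021), Bura et al. (2022) and Yu et al. (2024). Stradi et al. (2024) and Zuo and Stradi (2026) treat adversarial losses and the dependence on the margin. Li et al. (2026) treat several objectives. Liu et al. (2026) give near-optimal sample complexity when only the returned policy must be feasible. All of these works use the convex structure of occupancy measures.

**Risk Constraints and Parametric Policies.** Chow et al. (2018) prove local convergence of gradient methods under CVaR and chance constraints. Ghosh and Moharrami (2025) obtain sublinear regret and sublinear violation under an entropic risk constraint. Barrier methods keep the iterates of a parametric policy feasible under smoothness and constraint qualification assumptions (Ni and Kamgarpour, 2025; Chen et al., 2026). We make no such assumptions on the policy class.

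**Origin of the Tools.** Definition 1 adapts the reachable sets of Sui et al. (2015) and Turchetta et al. (2016), without their fixed margin. Averaging over a perturbed input is in the spirit of Spielman and Teng (2004). Bolte et al. (2018) show that a generic shift of the constraint levels regularizes semialgebraic programs.

Updating when a count doubles is due to Jaksch et al. (2010). Our finite-class estimator combines likelihood confidence sets with the eluder dimension (Russo and Van Roy, 2013; Liu et al., 2023). Lemma 17 is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), which we prove for completeness. Proposition 4(a) uses the mixing rule of Stradi et al. (2024). The sign perturbations in Appendix E follow Paninski (2008) and Jin et al. (2020).

## Appendix B. Missing Proofs for Section 2: Reachability and Fixed Budgets

**Proof of Lemma 2.** (a) Fix $Q$, and let $\psi(\tau)=(1-Q(\tau)/P(\tau))_+$ where $P(\tau)>0$. Then $\psi\in[0,1]$, and $\mathrm{TV}(\mathbb P_P^\pi,\mathbb P^\pi_Q)=\mathbb E^\pi_P\psi$ for every $\pi$. So for any two policies,
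$$\rho_Q(\pi')\le\rho_P(\pi')+\mathbb E_P^{\pi'}\psi\le\rho_P(\pi')+\mathrm{TV}(\mathbb P_P^{\pi'},\mathbb P_P^{\pi})+d_\pi(P,Q).$$
By compactness, the risk along the path is at most $c-m$ for some $m>0$. Any point of the path can be joined to $\pi_b$ by finitely many steps of TV length at most $m$. By the display, each step satisfies (2).

(b) Let $\pi'$ be feasible, and put $\pi=(1-\gamma)\pi_b+\gamma\pi'$. For every $Q$,
$$\rho_Q(\pi)\le\rho_Q(\pi_b)+\gamma\le c+d_{\pi_b}(P,Q),$$
so $\pi\in\Pi(c)$. Since $d_\pi^2$ is linear in $\pi$, we have $d_\pi^2\ge\gamma d_{\pi'}^2$. Hence $\rho_Q(\pi')\le c+d_{\pi'}(P,Q)\le c+\sqrt\kappa\,d_\pi(P,Q)$, and $\pi'\in\Pi(c)$. ∎

**Proof of Proposition 4.** (a) Use the sets (3), and work on the event of Theorem 6. Among the policies with $\inf_{Q\in\mathcal Q_k}\rho_Q(\pi)\le c$, let $\tilde\pi_k$ maximize $\sup_{Q\in\mathcal Q_k}V_Q(\pi)$ up to $1/K$. Put
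$$w_k=\min\{1,w(\tilde\pi_k,\mathcal Q_k)\},\qquad \alpha_k=\frac{w_k}{w_k+\gamma},$$
and play $\pi_k=(1-\alpha_k)\tilde\pi_k+\alpha_k\pi_b$.

By convexity, $\rho_P(\pi_k)\le(1-\alpha_k)(c+w_k)+\alpha_k(c-\gamma)=c$. The regret of the episode is at most $1/K+w_k+\alpha_k\le1/K+3\alpha_k$. Moreover,
$$w(\pi_k,\mathcal Q_k)^2\ge(1-\alpha_k)w_k^2=\gamma w_k\alpha_k\ge\gamma^2\alpha_k^2 .$$
Theorem 6 and the Cauchy–Schwarz inequality bound the regret by $1+3\gamma^{-1}\sqrt{2560NSL^2K}$.

(b) There are laws $\nu_0,\nu_1$ and $u_0\in(0,1)$ with $\rho(\nu_{u_0})>\max\{\rho(\nu_0),\rho(\nu_1)\}$, where $\nu_u=(1-u)\nu_0+u\nu_1$. Choose $c$ strictly between the two sides, and let $u_1=\min\{u>u_0:\rho(\nu_u)\le c\}$.

Under the kernel $P_u$, action $0$ draws $s_2$ from $\nu_0$ and action $1$ draws it from $\nu_u$. The return equals the action, and the baseline plays $0$. Under $P_{u_1}$, action $1$ is feasible, so the optimal value is $1$.

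Put $p_0=2u_0/(u_0+u_1)<1$, and let $(u_0+u_1)/2\le u<u_1$. Under $P_u$, playing action $1$ with probability $p\ge p_0$ gives the law $\nu_{pu}$ with $u_0\le pu<u_1$. This is unsafe. So with probability at least $1/2$, the algorithm keeps $p<p_0$ in all episodes.

As $u\uparrow u_1$, the law of the $K$ episodes converges in TV. The same statement therefore holds under $P_{u_1}$, where the expected regret is at least $(1-p_0)K/2$. ∎

## Appendix C. Missing Proofs for Section 3: Model Estimators

**Lemma 17.** Let $e(x)=\sum_{s'}(\sqrt{P(s'\mid x)}-\sqrt{Q(s'\mid x)})^2$, and let $x_h=(s_h,a_h,h)$. For every policy $\pi$,
$$d_\pi(P,Q)^2\le10\,U,\qquad\text{where } U=\mathbb E_P^\pi\sum_{h=1}^He(x_h).$$

*Proof.* Work under $\mathbb P^\pi_P$. Let $Z_0=1$ and $Z_h=Z_{h-1}\sqrt{Q(s_{h+1}\mid x_h)/P(s_{h+1}\mid x_h)}$. Given the history through $a_h$, the mean of $Z_h$ is $Z_{h-1}(1-e(x_h)/2)$, and its second moment is at most $Z_{h-1}^2$. Also $d_\pi(P,Q)^2=2(1-\mathbb EZ_H)$.

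Let $\iota$ be the first $h$ with $Z_h>2$, or $H$ if there is none. Then
$$1-\mathbb EZ_\iota=\tfrac12\,\mathbb E\sum_{h\le\iota}Z_{h-1}e(x_h)\le U .$$
Since $\mathbb EZ_\iota^2\le1$, it follows that $\mathbb E(Z_\iota-1)^2\le2U$. Finally,
$$Z_\iota-Z_H\le Z_\iota\mathbf 1\{Z_\iota>2\}\le2(Z_\iota-1)^2 .$$
Thus $1-\mathbb EZ_H\le5U$. ∎

**Proof of Theorem 6.** We use the method of types (Cover and Thomas, 2006, Theorem 11.2.1). It states that the empirical law $\bar p$ of $n$ independent draws from a law $p$ on $S$ points satisfies
$$\mathbb P\big(\mathrm{KL}(\bar p\,\|\,p)>r\big)\le(n+1)^Se^{-nr}.$$
Squared Hellinger distance is at most KL divergence. So $P$ satisfies (3) for all rows and all $n\le K$, except with probability $NK(K+1)^Se^{-2SL}\le NKe^{-L}$.

On this event, let $Q\in\mathcal Q_k$. If $n_k(x)\ge1$, the largest $n$ used in (3) is at least $(n_k(x)+1)/2$. The triangle inequality gives $e(x)\le16SL/(n_k(x)+1)$. This bound also holds when $n_k(x)=0$, because $e(x)\le2$.

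Let $Y_k=\sum_h1/(n_k(x_h)+1)\in[0,H]$, where the sum is along the trajectory of episode $k$. Let $\mathbb E_k$ denote expectation given the past and $\pi_k$. Lemma 17 and the triangle inequality give
$$w(\pi_k,\mathcal Q_k)^2\le640\,SL\;\mathbb E_kY_k .$$

Summing harmonic series row by row gives $\sum_kY_k\le N(1+\ln K)\le NL$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(H^{-1}\sum_{l\le k}\big(\tfrac12\mathbb E_lY_l-Y_l\big)\Big)$$
is a supermartingale. By Ville's inequality, $\sum_k\mathbb E_kY_k\le2NL+2HL\le4NL$, except with probability $e^{-L}$. This proves the bound. The total failure probability is at most $2NKe^{-L}\le\delta/(2K)$. ∎

**Proof of Lemma 8.** *Tabular case.* Use the sets (3). A query plays its policy until the end of an episode in which some count reaches a value in $\{1,2,4,\dots\}$. The set changes only at that time.

The first query lasts one episode, and every later episode has width above $\mu$. On the event of Theorem 6, after $n\le K$ episodes we have $(n-1)\mu^2\le2560NSL^2$. Hence $n\le W/\mu^2<K$, so the number of episodes never exceeds $W/\mu^2$. Each row ends at most $1+\log_2K\le L$ queries.

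*Finite class.* Put $L'=\ln(4K|\mathcal M|/\delta)$. A query plays its policy $m=\lceil12L'/\mu^2\rceil\le13L'/\mu^2$ times. It then discards each kernel whose log-likelihood $\ell$ on all data so far is more than $L'$ below the maximum over $\mathcal M$.

For each $Q$, the exponentials of
$$\ell(Q)-\ell(P)\qquad\text{and}\qquad\tfrac12\big(\ell(Q)-\ell(P)\big)+\tfrac12\sum_kd_{\pi_k}(P,Q)^2$$
are nonnegative supermartingales, where the sum runs over past episodes. By Ville's inequality, all these quantities stay at most $L'$, except with probability $2|\mathcal M|e^{-L'}=\delta/(2K)$. Then $P$ is never discarded, and every surviving $Q$ has $\sum_kd_{\pi_k}(P,Q)^2\le3L'$.

Each query is repeated $m$ times. So for a surviving $Q$, the sum of $d_\pi(P,Q)^2$ over the past queries is at most $\mu^2/4$. Each query after the first has $d_\pi(P,Q)>\mu/2$ for some surviving $Q$. These queries form an eluder sequence with $\nu=\mu/2\ge K^{-1/2}$. There are thus at most $d_{\rm E}+1\le D$ queries and at most $Dm\le W/\mu^2$ episodes. ∎

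## Appendix D. Detailed Proofs for the Regret Analysis

We work on $\mathcal E$ and fix an attempt $J$. For Lemmas 12 and 13, we also fix a budget and a policy $\pi^\circ\in\Pi(\bar c-\epsilon)$, with value $V^\circ$. Choose a leaf whose interval contains $V^\circ$, and let $z_0,\dots,z_J$ be the path to it from the root.

**Lemma 18.** Let $J\ge1$. If $z_j$ is swept and passes its test, then it has resolved $\pi^\circ$. In particular, it has made a query, and $w(\pi^\circ,\mathcal Q_{\bar c}^{z_j})\le\mu_j$.

*Proof.* If the root passes, it has resolved all of $\mathrm{Safe}(\bar c+2\mu_0,\mathcal Q_{\bar c}^{z_0})$ to accuracy $\mu_0/\sqrt\kappa$. By Lemma 5(b), this set contains $\pi^\circ$.

Let $j\ge1$. The parent $z_{j-1}$ has passed, so by induction $\pi^\circ$ has width at most $2\mu_j$ under its set. Since $V^\circ\ge\min I_{z_j}$, Lemma 5(a) gives
$$\pi^\circ\in\mathrm{Cand}_{z_j}\big(\bar c+2\mu_j,\mathcal Q_{\bar c}^{z_{j-1}}\big).$$
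The test of $z_j$ requires all these policies to be resolved. ∎

**Proof of Lemma 12.** It suffices to show that the final $v$ is at least $V^\circ-\epsilon$, and then to take the supremum over $\pi^\circ$.

Let $J=0$. The root has resolved all of $\mathrm{Safe}(\bar c,\mathcal Q_{\bar c}^{z_0})$ to accuracy $\epsilon/\sqrt\kappa$. By Lemma 5(b), this set contains $\pi^\circ$. Lemma 5(a) gives $v\ge V^\circ-\epsilon$.

Let $J\ge1$. If $z_J$ was skipped, then $v\ge\max I_{z_J}\ge V^\circ$. Otherwise, Lemma 18 gives $w(\pi^\circ,\mathcal Q_{\bar c}^{z_J})\le\epsilon$. By Lemma 5(a), $\pi^\circ$ is certified at level $\bar c$ with pessimistic value at least $V^\circ-\epsilon$. ∎

**Proof of Lemma 13.** The root plays at most $\kappa W/\mu_0^2=\kappa W/(4^J\epsilon^2)$ episodes, and each contributes at most $1$.

Fix a depth $j\ge1$. Write $\Delta=4^{-j}$, and let $v$ be the value held while this depth is swept. By (4), each node $z$ of this depth satisfies $\theta_z\ge\max I_z-2\Delta$.

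Call a swept node *active* if it makes a query. An active node $z$ with parent $y$ has a candidate at some level $t\le\bar c$. Since $\mathcal Q^y_{\bar c}\subseteq\mathcal Q^y_t$, this candidate lies in $\mathrm{Safe}(\bar c,\mathcal Q^y_{\bar c})$ and has pessimistic value at least $\theta_z$ there. Hence $\theta_z\le v$, and every active node satisfies
$$v<\max I_z\le v+2\Delta.\tag{5}$$
So at most two nodes of depth $j$ are active.

We claim that $V^\circ\le\max I_z+2\Delta$ for every active $z$. This is clear unless $V^\circ>\max I_z$. In that case $z_j$ has a larger index than $z$, so it was swept before $z$ and passed. By Lemma 18 it is active. Then (5) gives
$$V^\circ\le\max I_{z_j}\le v+2\Delta<\max I_z+2\Delta .$$

Taking the supremum over $\pi^\circ$ gives $V^-\le\max I_z+2\Delta$. Every policy played by $z$ has value at least $\theta_z$, so each of its episodes contributes at most $4\Delta$. Depth $j$ therefore contributes at most
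$$2\cdot\frac W{\mu_j^2}\cdot4\Delta=\frac{8W}{4^J\epsilon^2}.$$
Adding the root and the $J$ other depths proves the lemma. ∎

**Proof of Lemma 14.** We first bound the measure of the budgets at which an attempt $J\ge1$ fails. Let $z$ have depth $j$ and parent $y$, and put $t=\bar c+2\mu_j$. This is a level, and $t\le3$.

Suppose that the full sweeps of $z$ and $y$ make no query at any level in $(\bar c,t]$. Then each of the two estimators is in the same state after level $t$ as after level $\bar c$. At the end of level $t$, the full sweep of $z$ has resolved all of
$$\mathrm{Cand}_z(t,\mathcal Q^y_t)=\mathrm{Cand}_z(t,\mathcal Q^y_{\bar c}).$$
So these policies were already resolved after level $\bar c$, and $z$ passes.

The two full sweeps do not depend on the budget, and together they make at most $2D$ queries. A given query lies in $(\bar c,\bar c+2\mu_j]$ for at most $2\mu_j/\epsilon$ values of $\bar c$. Each value of $\bar c$ corresponds to budgets of measure at most $\epsilon$. Hence $z$ fails on budgets of measure at most $4D\mu_j$. Summing over all nodes, attempt $J$ fails on budgets of measure at most
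$$\sum_{j=0}^J4^j\cdot4D\,2^{J-j}\epsilon\le8D\epsilon4^J .$$

An attempt $J<J^*$ starts only if attempt $J+1$ fails, which gives the bound $32D\epsilon4^J$. For $J=J^*$, the bound exceeds $1$, because $D\epsilon4^{J^*+1}>1$. ∎

## Appendix E. Proof of the Lower Bound

### E.1 Construction

Let $n=2^r$ be the largest power of two with $2n+3\le S$, and let $m=\lfloor H/4\rfloor$. Then $n\ge16$ and $m\ge r+1$. Put
$$B=n^2Am/2,\qquad M=n(A-2)m,\qquad \mu=\min\big\{\tfrac1{16},\ (B/K)^{1/3},\ (MB/K)^{1/2}\big\}.$$
We have $B\ge1920$, $B=\Theta(S^2AH)$ and $M=\Theta(SAH)$. Hence $\mu K=\Theta(R_K)$. Let
$$\lambda=\mu/\sqrt m,\qquad G=\min\{M,\lfloor1/\mu\rfloor\},\qquad c_i=\tfrac1{16}+\tfrac{i\mu}8\quad(1\le i\le G).$$

**States and actions.** There is a start state, two absorbing states *good* and *bad*, a *lab* with states $1,\dots,n$, and a *field* with states $\{0,1\}^r$. Any other states are unused. The actions are $0,\dots,A-1$. Transitions not specified below lead to *bad*.

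At the start state, action $0$ leads to *good* with probability $1/4$. Action $1$ leads to a uniform lab state, and action $2$ leads to a fixed field state.

**Rewards and costs.** These occur only at steps $h>2m$, in units of $H/(2(H-2m))\le1$. The state *good* earns one unit of reward, and action $1$ costs one unit. Collecting a unit at all these steps gives a normalized total of $1/2$.

**The field.** Actions $0$ and $1$ shift the corresponding bit into the state. A *site* is a row $(s,a,h)$ with $s$ in the field, $a\ge2$ and $m<h\le2m$. There are $M$ sites, and each can be reached surely by shifts. Number $G$ of them as $1,\dots,G$.

**The lab.** There are $B$ indices $\beta=(s,a,h,l)$, where $s$ is a lab state, $a$ is an action, $2\le h\le m+1$ and $1\le l\le n/2$. Given a pattern $\sigma\in\{\pm1\}^B$, row $(s,a,h)$ leads to lab state $2l-1$ with probability $(1+\lambda\sigma_\beta)/n$. It leads to $2l$ with probability $(1-\lambda\sigma_\beta)/n$.

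In the kernel $P_{\sigma,0}$, every site leads to *bad*. The kernel $P_{\sigma,i}$ differs only in that site $i$ leads to *good*.

A *walk* enters the lab and takes uniform actions at steps $2,\dots,m+1$. Let $\nu_\sigma$ be its law, and let $\nu_0$ be its law when $\lambda=0$. Write $\mathbb E_\sigma$ and $\mathbb E_0$ for the corresponding expectations. For $\beta=(s,a,h,l)$, define
$$\chi_\beta=\mathbf 1\{s_h=s,a_h=a\}\big(\mathbf 1\{s_{h+1}=2l-1\}-\mathbf 1\{s_{h+1}=2l\}\big).$$
Let $\xi^\sigma_h\in\{\pm1\}$ be the sum of $\sigma_\beta\chi_\beta$ over the indices at step $h$. Let $f_\sigma=\mathrm{sign}(\sum_h\xi_h^\sigma)$, with $\mathrm{sign}(0)=0$.

**Policies.** Unless stated otherwise, a policy takes action $0$. The baseline always does so. It has cost $0$ and value $1/8$.

For $1\le i\le G$, a pattern $\sigma'$ and $u\in[0,1]$, the *gate policy* $\pi_{i,\sigma',u}$ tosses a fair coin.

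- On heads it makes a walk. Then, with probability $4c_i-f_{\sigma'}/4\in[0,1]$, it takes action $1$ at all steps $h>2m$.
- On tails it enters the field. With probability $u$ it shifts to site $i$ and uses it.

The class $\Pi$ consists of all gate policies and all mixtures of $\pi_b$ with a gate policy that has $u=0$. Under each kernel with pattern $\sigma$,
$$\rho(\pi_{i,\sigma',u})=c_i-\mathbb E_\sigma f_{\sigma'}/16.\tag{6}$$
The value of $\pi_{i,\sigma',u}$ is $u/4$ under $P_{\sigma,i}$, and it is $0$ under $P_{\sigma,i'}$ for $i'\ne i$.

### E.2 Learning the Pattern

Call $\sigma'$ *useful* for $\sigma$ if $\mathbb E_\sigma f_{\sigma'}\ge\mu/4$. Put $T_0=\lfloor B/(256\mu^2)\rfloor$.

**Lemma 19.** We have $\mathbb E_\sigma f_\sigma\ge\mu/2$. Moreover, let $\sigma$ be uniform, and let $\hat\sigma$ be computed from $T_0$ independent walks with law $\nu_\sigma$ and from independent randomness. Then $\hat\sigma$ is useful with probability at most $1/12$.

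*Proof.* Under $\nu_0$, the $\xi_h^\sigma$ are independent uniform signs. The density of $\nu_\sigma$ with respect to $\nu_0$ is $\prod_h(1+\lambda\xi_h^\sigma)$. Its squared $L^2(\nu_0)$ distance from $1+\lambda\sum_h\xi^\sigma_h$ is
$$(1+\lambda^2)^m-1-m\lambda^2\le\mu^4 .$$
Since $|f_{\sigma'}|\le1$ and $\mathbb E_0f_{\sigma'}=0$, we get
$$\Big|\mathbb E_\sigma f_{\sigma'}-\lambda\sum_\beta\sigma_\beta\,\mathbb E_0[f_{\sigma'}\chi_\beta]\Big|\le\mu^2.\tag{7}$$

For $\sigma'=\sigma$, the sum in (7) equals $\mathbb E_0|X|$, where $X$ is a sum of $m$ independent signs. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}$. So $\mathbb E_\sigma f_\sigma\ge\mu/\sqrt3-\mu^2\ge\mu/2$.

Now fix $\sigma'$. The functions $\chi_\beta$ are orthogonal in $L^2(\nu_0)$, with squared norm $m/B$. Bessel's inequality gives
$$\lambda^2\sum_\beta\mathbb E_0[f_{\sigma'}\chi_\beta]^2\le\mu^2/B .$$
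If $\sigma'$ is useful, the linear term in (7) is at least $\mu/8$. By Hoeffding's inequality, this has probability at most $e^{-B/128}$ over a uniform $\sigma$.

If the $T_0$ walks were drawn from $\nu_0$, then $\hat\sigma$ would be independent of $\sigma$, and the same bound would apply to it. The likelihood ratio of the true experiment to this one has second moment $(1+\lambda^2)^{mT_0}\le e^{B/256}$. By the Cauchy–Schwarz inequality, the true probability is at most $e^{-B/512}<1/12$. ∎

### E.3 Proof of Theorem 16

Fix a $\frac14$-safe algorithm, and let $R$ be its largest budget-averaged regret over the kernels above. Draw $\sigma$ uniformly. For $0\le i\le G$, let $r_i(c)$ be the expected regret at budget $c$ under $P_{\sigma,i}$. Then $\int_0^1r_i(c)\,dc\le R$.

The windows $U_i=(c_i-\mu/32,\ c_i-\mu/64)$ are disjoint subsets of $[0,1]$. Fix $i\ge1$ and $c\in U_i$, and run the algorithm under $P_{\sigma,0}$. Let $T$ be the number of walks it makes. Let $O$ be the event that it plays some $\pi_{i,\sigma',u}$ with $u>0$.

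*Opening the gate requires many walks.* Sample the successive walks in advance, independently from $\nu_\sigma$. They are the only source of information about $\sigma$. Let $\hat\sigma$ be the pattern of the first policy witnessing $O$, provided it is selected after at most $T_0$ walks. Otherwise let $\hat\sigma$ be a fixed pattern. By (6), that policy is safe only if $\hat\sigma$ is useful. Lemma 19 and safety give $\mathbb P(O\cap\{T\le T_0\})\le\frac1{12}+\frac14$. Therefore
$$\mathbb P(T>T_0)+\mathbb P(O^c)\ge\tfrac23.\tag{8}$$

*Walks are costly.* Under $P_{\sigma,0}$, every gate policy has value $0$, while the baseline has value $1/8$. So $r_0(c)\ge\mathbb ET/8$. Markov's inequality gives
$$\mathbb P(T>T_0)\le\frac{8r_0(c)}{T_0+1}\le\frac{2048\mu^2}{B}\,r_0(c).$$

*Leaving the gate closed is costly.* Under $P_{\sigma,i}$, move by mixtures from $\pi_b$ to $\pi_{i,\sigma,0}$, and then raise $u$ to $1$. By (6) and Lemma 19, the risk along this path is at most $c_i-\mu/32<c$. Lemma 2(a) gives $V^*(c)\ge1/4$.

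Until $O$ occurs, site $i$ is not used. So $\mathbb P(O^c)$ is the same under $P_{\sigma,i}$ and $P_{\sigma,0}$. On $O^c$, every played policy has value at most $1/8$. Hence $\mathbb P(O^c)\le8r_i(c)/K$.

Insert these two bounds in (8), integrate over $U_i$, and sum over $i$. Since the windows are disjoint and have length $\mu/64$,
$$\Big(\frac{2048\mu^2}{B}+\frac{8G}{K}\Big)R\ge\frac{G\mu}{96}.$$
The choice of $\mu$ gives $\mu^2K/B\le\min\{M,1/\mu\}\le2G$. So the left side is at most $4104\,GR/K$, and
$$R\ge\frac{\mu K}{96\cdot4104}=\Omega(R_K).\qquad∎$$
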